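# Quasi-Bayes meets Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quasi-Bayesian Vine fits each margin with the Gaussian copula recursion of Hahn, Martin and Walker. The theory of this recursion assumes continuous data, but tabular data are often tied. We show that one atom of any size in the sampling law ruins the fit to the entire continuous part. For every fixed bandwidth, almost surely, every limit point of the predictive distribution function is flat around almost every untied observation. The held-out log score nevertheless improves without bound. Discrete data fare little better: on $k$ points, only finitely many probability vectors can be learned. Without atoms the recursion is consistent. The proofs identify the recursion as stochastic gradient descent on a maximum mean discrepancy, and study its stationary points through analyticity and total positivity.

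## 1 Introduction

The recursive Bayesian predictive (R-BP) of Hahn et al. (2018) updates a distribution function one observation at a time, with no posterior to compute. It drives the martingale posteriors of Fong et al. (2023) and the density estimators of Ghalebikesabi et al. (2023). Huk et al. (2024) run it separately on each coordinate and join the results with a vine copula, obtaining the Quasi-Bayesian Vine (QB-Vine).

Huk et al. assume continuous margins, and they add noise to binary class labels so that the copula is unique. But labels are not the only tied columns in their benchmarks. In raw form, the Digits pixels are integers, and one Boston housing variable is zero in most rows. So what does a marginal recursion learn from a column with ties?

One would expect a spike at the tied value and a correct fit elsewhere, as with a kernel estimator. We prove that this is false. The **main contributions** are these.

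- If the sampling law has an atom, its continuous part is compressed into steps. The limits have only $O(\log(1/\varepsilon))$ levels between $\varepsilon$ and $1-\varepsilon$ (Theorem 3.2). Selecting the bandwidth from a grid and averaging over a fixed number of permutations do not restore consistency (Corollary 3.5).
- Among laws on $k$ points, the recursion is inconsistent for all but finitely many probability vectors (Theorem 3.3).
- The held-out log score hides the failure, since it improves at least as fast as a multiple of $\log n$ (Theorem 3.4).

Section 2 rewrites the recursion as a gradient method, and Section 3 states the results. Sections 4 to 6 give related work, examples and open questions. The appendices contain the proofs.

## 2 Quasi-Bayesian prediction on the normal scale

**Notation.** The observations $X_1,X_2,\dots$ are i.i.d. with law $P$ on $\mathbb R$. A law and its distribution function share a symbol, and $P_c$ is the nonatomic part of $P$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Fix $\rho\in(0,1)$ and put

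$$\sigma=\sqrt{1-\rho^2},\qquad \theta=\frac{\rho}{1+\rho},\qquad \kappa=\sqrt{1-2\theta},$$

$$H(z,w)=\Phi\Big(\frac{z-\rho w}{\sigma}\Big),\qquad c(z,w)=\frac{\partial_zH(z,w)}{\phi(z)}.$$

Thus $c$ is the Gaussian copula density in normal coordinates, and $H(z,z)=\Phi(\kappa z)$.

**The recursion.** Let $P^{(0)}$ be fixed, with a continuous positive density $p^{(0)}$. In terms of the normal scores $z_n(x)=\Phi^{-1}(P^{(n)}(x))$, the R-BP is

$$
\begin{aligned}
P^{(n+1)}(x)&=(1-\alpha_{n+1})P^{(n)}(x)+\alpha_{n+1}H\big(z_n(x),z_n(X_{n+1})\big),\\
p^{(n+1)}(x)&=p^{(n)}(x)\big[1-\alpha_{n+1}+\alpha_{n+1}c\big(z_n(x),z_n(X_{n+1})\big)\big].
\end{aligned}\tag{1}
$$

Throughout, the weights $\alpha_n\in(0,1)$ are deterministic, and we assume

$$n\alpha_n\to a\in(0,\infty),\qquad \int|z_0|^\delta\,dP<\infty\ \text{ for some }\delta>0. \tag{2}$$

The QB-Vine weights $\alpha_n=(2-1/n)/(n+1)$ have $a=2$. For its default Cauchy $P^{(0)}$, the second condition asks only that some positive power of $\log(1+|X_1|)$ be integrable.

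**The recursion as gradient descent.** Let $\mu_n$ be the image of $P$ under $z_n$, which is the conditional law of the next normal score. The conditional mean of $P^{(n+1)}(x)-P^{(n)}(x)$ is $\alpha_{n+1}b_{\mu_n}(z_n(x))$, where

$$b_\mu(z)=\int H(z,w)\,\mu(dw)-\Phi(z).$$

The integral is the distribution function of $\rho W+\sigma\xi$, for independent $W\sim\mu$ and $\xi\sim N(0,1)$. Characteristic functions therefore give

$$b_\mu\equiv0\iff\mu=N(0,1). \tag{3}$$

Let $h_k$ be the Hermite polynomials, orthonormal under $N(0,1)$, and define

$$\Psi(z)=\Big(\sqrt{\rho^k/k}\;h_k(z)\Big)_{k\ge1}\in\ell^2,\qquad \mathcal E(\mu)=\frac12\Big\|\int\Psi\,d\mu\Big\|^2 .$$

Integrating Mehler's formula (Appendix A) yields

$$H(z,w)-\Phi(z)=-\phi(z)\,\langle\Psi'(z),\Psi(w)\rangle. \tag{4}$$

To first order, the normal scores thus move with mean velocity $b_\mu/\phi=-\langle\Psi',\int\Psi\,d\mu\rangle$. This is the negative Wasserstein gradient of $\mathcal E$, and $2\mathcal E(\mu)$ is a squared maximum mean discrepancy between $\mu$ and $N(0,1)$. By (3) and (4), $\mathcal E$ vanishes only at $N(0,1)$.

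## 3 Quasi-Bayesian prediction with ties

Call $\mu$ *stationary* if $b_\mu$ vanishes on the support of $\mu$.

**Lemma 3.1 (Descent to stationarity).** *Almost surely, $(\mu_n)$ is tight, and its weak limit points are all stationary and share one finite value of $\mathcal E$. Each limit point satisfies*

$$\mu(|z|>t)\le C_0e^{-3\theta t^2/4}\qquad(t\ge0), \tag{5}$$

*where $C_0$ depends only on $\rho$ and the weights.*

*Proof.* See Appendix B.1. ∎

**The effect of one atom.** The recursion moves normal scores but cannot split them, so an atom of $P$ keeps $\mu_n$ away from $N(0,1)$. For any other law, $b_\mu$ is a nonzero analytic function. Stationarity then forces all the mass onto its isolated zeros.

Recall that, by Helly's theorem, every subsequence of $(P^{(n)})$ has a pointwise convergent subsequence.

**Theorem 3.2 (Collapse to steps).** *Suppose that $P$ has an atom of mass $m>0$. There is a constant $L$, depending only on $m$, $\rho$ and the weights, for which the following holds almost surely. For every pointwise subsequential limit $F$ of $(P^{(n)})$, there is a set $Z\subset(0,1)$ such that*

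$$F(x)\in Z\ \text{ for $P$-a.e. }x,\qquad \#\big(Z\cap[\varepsilon,1-\varepsilon]\big)\le L\log\frac1\varepsilon\quad\Big(0<\varepsilon\le\frac12\Big).$$

*In particular:*

1. *$F$ is a step function with finitely many jumps on every compact interval in the interior of the support of $P$.*
2. *$F$ is constant near $P_c$-almost every point.*
3. *If $P_c\neq0$, no subsequence of $(P^{(n)})$ converges weakly to $P$.*

*Proof.* See Appendix B.2. ∎

**Data with finitely many values.** When $P$ is itself a step function, collapse does no obvious harm. However, the steps almost always have the wrong heights or positions.

**Theorem 3.3 (Finitely many learnable laws).** *For every $k\ge2$ and $\rho\in(0,1)$, there is a finite set $W_k(\rho)$ with the following property. Let $P=\sum_{j=1}^km_j\delta_{x_j}$, with $x_1<\dots<x_k$ and all $m_j>0$. If $(m_1,\dots,m_k)\notin W_k(\rho)$, then*

$$\Pr\big(P^{(n)}\to P\text{ weakly}\big)=0 .$$

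*The set $W_k(\rho)$ does not depend on the locations, on $P^{(0)}$ or on $(\alpha_n)$.*

*Proof.* See Appendix B.3. ∎

**The log score.** The expected improvement of $p^{(n)}$ over $p^{(0)}$ in held-out log score is $\int\log(p^{(n)}/p^{(0)})\,dP$.

**Theorem 3.4 (The score improves as the fit degenerates).** *If $P$ has an atom, there is a deterministic $\lambda>0$, with $\lambda\ge\sigma^{-1}\sum_xP(\{x\})^2-1$, such that almost surely*

$$\liminf_{n\to\infty}\frac1{\log n}\int\log\frac{p^{(n)}}{p^{(0)}}\,dP\ \ge\ a\lambda .$$

*If also $P_c\ne0$, then $\mathrm{KL}\big(P_c/P_c(\mathbb R)\,\big\|\,P^{(n)}\big)\to\infty$ almost surely.*

*Proof.* See Appendix B.4. ∎

**Consequences for the QB-Vine.** Huk et al. select $\rho$ from 50 values and average over 10 orderings. To cover both operations, take a fixed number $B$ of runs of (1) on $X_1,\dots,X_n$. Each run has its own fixed $\rho$ and its own ordering, chosen independently of the data. Let $\bar P^{(n)}$ be any data-dependent convex combination of these runs.

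**Corollary 3.5 (Selection and averaging).** *If $P$ has an atom and $P_c\ne0$, there is an $\eta>0$ such that*

$$\inf\big\{\bar P^{(n)}(J):J\text{ an interval with }P_c(J)\ge\eta\big\}\longrightarrow0\quad\text{in probability}.$$

*Hence a joint predictive with $\bar P^{(n)}$ as one of its margins is not weakly consistent, whatever its copula.*

*Proof.* See Appendix B.5. ∎

Atoms are the only source of inconsistency. In particular, after continuous noise is added, the recursion learns the law of the noisy variable, provided that law satisfies (2).

**Proposition 3.6 (No atoms).** *If $P$ has no atom, then $\sup_x|P^{(n)}(x)-P(x)|\to0$ almost surely.*

*Proof.* See Appendix B.6. ∎

## 4 Related Work

The closest result is the Kullback–Leibler consistency theorem of Hahn et al. (2018). It requires a true density, a tail condition stronger than (2), and weights $a/(n+1)$ with $a<(2\rho+2)/(7\rho+1)$. Fong et al. (2023) treat a multivariate recursion with $a<2/5$ and a bounded density ratio. Neither theorem applies to a law with an atom, whose divergence from $P^{(n)}$ is infinite at every step. The energy $\mathcal E$ replaces that divergence here. The drift of the log density, used in Appendices B.4 and B.6, comes from Hahn et al.

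Lemma 3.2 of Huk et al. (2024) concerns the distance to the martingale limit when later observations are drawn from the predictive itself, so it does not conflict with our results. The copula update has since been applied to prior-data fitted networks (Nagler and Rügamer, 2025), clustering (Li and Wade, 2026) and Cox processes (Rooijakkers and Fong, 2026). We know of no earlier analysis of (1) under a law with atoms. The failure is distinct from the non-uniqueness of copulas for discrete data (Genest and Nešlehová, 2007), since it already occurs in one dimension.

Several ideas in the proofs have precedents. Fong and Yiu (2024) connect a quantile version of the copula update with stochastic optimisation, and Arbel et al. (2019) study gradient flows of maximum mean discrepancies. Analyticity forces discreteness in Smith's (1971) work on channel capacity and in Fellner and Raoul's (2010) work on interaction equations. Polyanskiy and Wu (2020) use complex-analytic zero counting to bound the number of atoms of a nonparametric maximum likelihood estimator.

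## 5 Examples

**Zero inflation.** Let $P=m\delta_0+(1-m)N(0,1)$, with $0<m<1$, and start from $P^{(0)}=N(0,1)$. The initial error is only $m/2$ in Kolmogorov distance. Even so, Theorem 3.2 shows that every limit point is a step function on the whole line.

**Heavy-tailed counts.** Let $P(\{j\})\propto j^{-s}$ for $j\ge1$, with $s>1$. A pointwise limit that agreed with $P$ off the integers would take polynomially many values in $[\varepsilon,1-\varepsilon]$ at the atoms. By Theorem 3.2, almost surely no subsequence converges to $P$.

**A biased coin.** The recursion can even discard a value that it observes infinitely often.

**Proposition 5.1 (A rare value is lost).** *For every $\rho$ there is an $m_0>0$ with the following property. If $P=(1-m)\delta_0+m\delta_1$ and $0<m<m_0$, then almost surely $P^{(n)}(U)\to0$ for some neighbourhood $U$ of $1$.*

*Proof.* See Appendix B.7. ∎

## 6 Discussion

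Continuity of the margins is needed for the marginal stage of the QB-Vine itself, and not only for uniqueness of the copula. Tied columns should be dequantised, or their atoms modelled separately. A good held-out log score is no evidence that this can be skipped.

Our results are asymptotic, and the recursion has run for an effective time of only $\sum_{i\le n}\alpha_i\sim a\log n$. We make no claim about the size of the effect in published experiments, which also depends on preprocessing. Bandwidths with $\rho\to1$ are not covered.

Three questions remain open. Theorem 3.2 describes all limit points where the data lie, but does not show that the limit is unique. Theorem 3.3 does not decide which vectors in $W_k(\rho)$ are actually learned. Finally, we have not classified light-tailed laws on infinitely many points.

## Appendix A. Tools

The positive constants $C$ and $\eta$ may change from line to line. We write $\mathcal F_n=\sigma(X_1,\dots,X_n)$.

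**Hermite polynomials.** We use the identities $h_k'=\sqrt k\,h_{k-1}$ and $(\phi h_k')'=-k\phi h_k$, Cramér's bound $|h_k(z)|\le Ce^{z^2/4}$, and Mehler's formula

$$c(z,w)=\sum_{k\ge0}\rho^kh_k(z)h_k(w).$$

Termwise integration against $\phi$ over $(-\infty,z]$ gives (4). Together with Cauchy–Schwarz, the same facts give

$$
\begin{gathered}
\langle\Psi'(z),\Psi'(w)\rangle=\rho\,c(z,w),\qquad \|\Psi(z)\|^2\le c(z,z)=\sigma^{-1}e^{\theta z^2},\\
c(z,w)\le\sigma^{-1}e^{\theta(z^2+w^2)/2},\qquad\|\Psi''(z)\|\le Ce^{z^2/4}.
\end{gathered}\tag{6}
$$

**Convergence.**

- **C1 (Robbins and Siegmund, 1971).** Let $V_n,D_n,\xi_n\ge0$ be adapted, with $E[V_{n+1}\mid\mathcal F_n]\le V_n-D_n+\xi_n$ and $\sum\xi_n<\infty$ almost surely. Then almost surely $V_n$ converges and $\sum D_n<\infty$.
- **C2.** Suppose that $\sum\alpha_{n+1}d_n$ converges, and that $|d_{n'}-d_n|\le\omega(\sum_{n<i\le n'}\alpha_i)$ for $n'>n$, where $\omega(0+)=0$. Then $d_n\to0$. Otherwise $d_n$ would keep its sign and stay away from zero on infinitely many windows of fixed total weight, violating Cauchy's criterion.

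**Total positivity.** Let $K(z,w)=-\partial_wH(z,w)=(\rho/\sigma)\phi((z-\rho w)/\sigma)$. Integration by parts gives

$$b_\mu(z)=\int f_\mu(w)K(z,w)\,dw,\qquad f_\mu(w)=\mu(-\infty,w]-\Phi(w).$$

We use three classical facts (Karlin, 1968; Pinkus, 2010, Chapter 5).

- **T1 (Laguerre).** If $f_\mu$ is not almost everywhere zero and has $r$ sign changes, then $b_\mu$ has at most $r$ real zeros, counted with multiplicity. This is the rule of signs for the two-sided Laplace transform $e^{z^2/(2\sigma^2)}b_\mu(z)$.
- **T2.** If $(t_i)$ and $(w_j)$ are strictly increasing, then $\det(K(t_i,w_j))>0$.
- **T3 (Gantmacher–Krein).** A square matrix whose minors are all positive has simple eigenvalues, and each of its eigenvectors has a nonzero first coordinate.

## Appendix B. Proofs

### B.1 Lemma 3.1

**Proof strategy.** The energy $\mathcal E(\mu_n)$ can be infinite. We first bound the tails of $\mu_n$, then show that a truncated energy is an almost supermartingale, and finally pass to the limit.

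**Part 1: Tails.** We claim that, for some $\gamma\in(0,1)$, almost surely for all large $n$,

$$\mu_n(|z|\ge t)\le C_0e^{-3\theta t^2/4}+n^{-\gamma}\qquad(t\ge0). \tag{7}$$

Put $\beta=1-3\theta/2$. Since $\beta>\kappa^2$, we have $H(z,z)\ge\Phi(z)^\beta/C$ for all $z$. Fix $x$, let $n_0=\lfloor n/2\rfloor$, and set

$$y_i=P^{(i)}(x)\prod_{j=i+1}^n(1-\alpha_j)\qquad(n_0\le i\le n).$$

These products are bounded below by a positive constant. Call $i\in(n_0,n]$ a *hit* if $X_i\le x$. As $H$ decreases in its second argument, (1) gives

$$y_i\ge y_{i-1}+h\,y_{i-1}^\beta\,\mathbf 1\{i\text{ is a hit}\},\qquad h=\frac1{Cn}.$$

While $y^{1-\beta}<h$, each hit at least doubles $y$. This can happen at most $\log_2(1/y_{n_0})$ times. Afterwards, by concavity, each hit raises $y^{1-\beta}$ by at least $(2^{1-\beta}-1)h$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, for all large $n$ there are at least $nP(x)/2-n^{2/3}$ hits, simultaneously for all $x$. Also $y_{n_0}\ge P^{(0)}(x)n^{-C}$, so $\log(1/y_{n_0})\le Cn^{2/3}$ whenever $|z_0(x)|\le n^{1/3}$. For all such $x$, therefore,

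$$P(x)\le C\big(P^{(n)}(x)^{3\theta/2}+n^{-1/3}\big).$$

Using $\Pr(P(X_1)\le q)\le q$ and Markov's inequality with (2), we obtain

$$\mu_n(-\infty,-t]\le C\,\Phi(-t)^{3\theta/2}+O(n^{-1/3}+n^{-\delta/3}).$$

Here $C$ depends only on $\rho$ and the weights. The upper tail follows by reflection, and $\Phi(-t)\le e^{-t^2/2}$ gives (7). Tightness and (5) follow.

**Part 2: A truncated energy.** Define

$$\chi_R(z)=\min\{1,(R+1-|z|)_+\},\qquad\Psi_R(z)=\Psi(0)+\int_0^z\chi_R(t)\Psi'(t)\,dt .$$

With $\epsilon=\gamma/10$ and $R_n=\sqrt{\epsilon\log n}$, let

$$S_n=\int\Psi_{R_n}\,d\mu_n,\qquad \mathcal E_n=\tfrac12\|S_n\|^2.$$

Fix an $n$ at which (7) holds. Write $R=R_{n+1}$ and $S=\int\Psi_R\,d\mu_n$, and note that $e^{(R+1)^2}\le Cn^{2\epsilon}$. By (6) and (7), for $0\le T\le R$,

$$\int_T^{R+1}\|\Psi'(t)\|\,\mu_n(|z|\ge t)\,dt\le C\big(e^{-\theta T^2/4}+n^{-\gamma/2}\big). \tag{8}$$

Hence $\|S\|$ and $\|S_n\|$ are at most $C$. The function $\chi_R-\chi_{R_n}$ is $O(1/n)$ and vanishes on $[-R_n,R_n]$, so (8) also gives $\|S-S_n\|=O(n^{-1-\eta})$.

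The derivative of $u\mapsto\Psi_R(\Phi^{-1}(u))$ is $(\chi_R\Psi'/\phi)\circ\Phi^{-1}$. By (6), it is bounded and Lipschitz, with constants at most $Ce^{2(R+1)^2}\le Cn^{4\epsilon}$. Since $|P^{(n+1)}-P^{(n)}|\le\alpha_{n+1}$, Taylor expansion gives, with $v=b_{\mu_n}/\phi$,

$$E[\mathcal E_{n+1}\mid\mathcal F_n]\le\mathcal E_n+\alpha_{n+1}\int\chi_R\langle\Psi',S\rangle\,v\,d\mu_n+O(n^{-1-\eta}+n^{-2+8\epsilon}). \tag{9}$$

Let $g=v+\langle\Psi',S\rangle$ be the error in the velocity caused by truncation. By (4),

$$g(z)=\int\langle\Psi'(z),\Psi_R(w)-\Psi(w)\rangle\,\mu_n(dw).$$

Using (6), (7) and $\int\rho\,c(z,t)\,dt=1/\phi(z)$, we find

$$|g(z)|\le\int_{|t|>R}\rho\,c(z,t)\,\mu_n(|w|\ge|t|)\,dt\le Ce^{\theta z^2/2-\theta R^2/4}+\frac{n^{-\gamma}}{\phi(z)} .$$

Moreover, (7) gives $\int\chi_Re^{\theta z^2}d\mu_n\le Ce^{\theta(R+1)^2/4}$. Consequently,

$$\int\chi_Rg^2\,d\mu_n\le Ce^{-\theta R^2/2+\theta(R+1)^2/4}+Cn^{-2\gamma+2\epsilon}=O(n^{-\eta}).$$

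Since $\langle\Psi',S\rangle v=(g-v)v\le(g^2-v^2)/2$, inequality (9) becomes

$$E[\mathcal E_{n+1}\mid\mathcal F_n]\le\mathcal E_n-\frac{\alpha_{n+1}}2\int\chi_Rv^2\,d\mu_n+\xi_n .$$

For every $n$, take $\xi_n$ to be the least nonnegative number for which this holds. It is adapted and finite, and it is $O(n^{-1-\eta})$ whenever (7) holds. By C1, almost surely $\mathcal E_n$ converges and the subtracted terms are summable.

**Part 3: Limit points.** Fix $T$ and put $d_n=\int\chi_Tb_{\mu_n}^2\,d\mu_n$. As $\phi<1$, Part 2 gives $\sum\alpha_{n+1}d_n<\infty$. Now $d_n$ is the integral against $\mu_n^{\otimes3}$ of

$$\chi_T(z)\,\big(H(z,w)-\Phi(z)\big)\big(H(z,w')-\Phi(z)\big).$$

In the variables $(\Phi(z),\Phi(w),\Phi(w'))$, this function extends continuously to $[0,1]^3$. So $d_n$ is a uniformly continuous function of $P^{(n)}$ in the supremum norm, and C2 gives $d_n\to0$. Every limit point $\mu$ therefore has $\int\chi_Tb_\mu^2\,d\mu=0$ for all $T$, and is stationary.

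Finally, suppose $\mu_{n_j}\to\mu$. Then $\int\Psi_T\,d\mu_{n_j}\to\int\Psi_T\,d\mu$ for each $T$. Letting $T\to\infty$, and using (5) and (8), gives $S_{n_j}\to\int\Psi\,d\mu$. Hence $\mathcal E(\mu)=\lim_n\mathcal E_n$. ∎

### B.2 Theorem 3.2

Let $\mathcal K$ be the set of laws that satisfy (5) and have an atom of mass at least $m$. By (5), such atoms lie in a fixed bounded interval, so $\mathcal K$ is weakly compact.

Since $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$, each $b_\mu$ is entire and satisfies $|b_\mu(\zeta)|\le Ce^{|\zeta|^2/\sigma^2}$. By (3), it is not identically zero when $\mu\in\mathcal K$. The lower semicontinuous function $\mu\mapsto\max_{[-1,1]}|b_\mu|$ thus has a positive minimum on $\mathcal K$. Apply Jensen's formula on the disc of radius $2(t+1)$ centred at a point of $[-1,1]$ where $|b_\mu|$ is largest. This gives

$$\#\{z\in[-t,t]:b_\mu(z)=0\}\le C(1+t^2)\qquad(\mu\in\mathcal K). \tag{10}$$

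Now let $P^{(n_j)}\to F$ pointwise. By tightness, $0<F<1$ holds $P$-almost everywhere, and $\mu_{n_j}$ converges to the image $\mu$ of $P$ under $\Phi^{-1}\circ F$. This law has an atom of mass at least $m$. By Lemma 3.1, it is stationary and lies in $\mathcal K$. Take $Z=\Phi(\{b_\mu=0\})$. The required count follows from (10) and $\Phi^{-1}(1-\varepsilon)\le\sqrt{2\log(1/\varepsilon)}$.

The level sets $F^{-1}(\{u\})$, for $u\in Z$, are countably many intervals that together carry $P$. Their interiors carry $P_c$, which proves (2).

Their union is also dense in the support of $P$. A compact interval in the interior of the support therefore lies between two points where $F\in Z$. It meets only finitely many of the level sets, and their closures cover it. This proves (1).

For (3), a subsequence converging weakly to $P$ would have a pointwise limit point $F$ equal to $P$ off a countable set. Then $P$ would give no mass to the interiors of the level sets, forcing $P_c=0$. ∎

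### B.3 Theorem 3.3

**Notation.** Let $M_j=m_1+\dots+m_j$, and let $\tau_j=\Phi^{-1}(M_j)$ for $1\le j<k$. For $\zeta\in\mathbb R^k$, write $b_\zeta$ for the drift of $\sum_jm_j\delta_{\zeta_j}$.

By tightness, the vectors $(z_n(x_1),\dots,z_n(x_k))$ are bounded. Their increments tend to zero, so their limit set $\Lambda$ is compact and connected. By Lemma 3.1, $b_\zeta(\zeta_j)=0$ for all $\zeta\in\Lambda$ and all $j$.

**Proof strategy.** We show that consistency forces a system of $2k-1$ equations in $2k-1$ strictly ordered unknowns. We then show that the solution set is compact and has only isolated points.

**Part 1: Local dynamics.** For fixed $x<x'$, the following statements hold almost surely.

- (a) If $z_n(x)\to t\in\mathbb R$, then $b_\zeta(t)=0$ for all $\zeta\in\Lambda$.
- (b) If $b_\zeta'(\zeta_j)<0$ for all $\zeta\in\Lambda$, then $P^{(n)}(U)\to0$ for some neighbourhood $U$ of $x_j$.
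- (c) The sequences $z_n(x)$ and $z_n(x')$ do not both converge to a point $t\in\mathbb R$ with $b_\zeta'(t)>0$ for all $\zeta\in\Lambda$.

For (a), the martingale $P^{(n)}(x)-\sum_{i<n}\alpha_{i+1}b_{\mu_i}(z_i(x))$ converges, so the series converges. The numbers $b_{\mu_i}(z_i(x))$ change by $O(\alpha_{i+1})$ at each step, and C2 applies.

For (b) and (c), note that $c(z,w)\le\sigma^{-1}e^{w^2/2}$ and that $z_n(X_{n+1})$ is bounded along almost every path. Note also that $\int c(z,w)\,\mu(dw)-1=b_\mu'(z)/\phi(z)$. Expand the logarithm in (1). The martingale part has summable conditional variances, so

$$\log p^{(n)}(x)=\sum_{i<n}\alpha_{i+1}\frac{b_{\mu_i}'}{\phi}\big(z_i(x)\big)+O(1). \tag{11}$$

Suppose that $z_n(x)$ is bounded. For an interval $U\ni x$, put $r_n=P^{(n)}(U)/p^{(n)}(x)$. For bounded $z,w$ and arbitrary $z'$, we have $|c(z,w)-c(z',w)|\le C|\Phi(z)-\Phi(z')|$. Hence

$$|\log r_{n+1}-\log r_n|\le C\alpha_{n+1}P^{(n)}(U), \tag{12}$$

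where $C$ is random but does not depend on $U$.

In case (b), take $x=x_j$. By (11), $p^{(n)}(x_j)=O(n^{-\eta})$, so $Q=\sum_n\alpha_{n+1}p^{(n)}(x_j)$ is finite. Choose $U$ so small that $2Cr_0Q\le\log2$. Induction in (12) gives $r_n\le2r_0$ for all $n$, and thus $P^{(n)}(U)\to0$.

If (c) failed, then $U=[x,x']$ would have $P^{(n)}(U)\to0$, and (12) would give $\log r_n=o(\log n)$. But (11) would give $p^{(n)}(x)\ge n^\eta$ for large $n$, so $P^{(n)}(U)\to\infty$. This is impossible.

**Part 2: Consistency forces strict interlacing.** Work on the event that $P^{(n)}\to P$ weakly. Then $z_n(x)\to\tau_j$ for $x\in(x_j,x_{j+1})$. By (a), for every $\zeta\in\Lambda$, all entries of the list

$$\zeta_1\le\tau_1\le\zeta_2\le\dots\le\tau_{k-1}\le\zeta_k \tag{13}$$

are zeros of $b_\zeta$.

Denote the entries by $t_1,\dots,t_{2k-1}$, and put $t_0=-\infty$ and $t_{2k}=\infty$. For $\mu=\sum_jm_j\delta_{\zeta_j}$, the function $f_\mu$ has sign $(-1)^{i+1}$ on $(t_i,t_{i+1})$. So it changes sign exactly at the values that occur an odd number of times in (13). By T1, every value occurs an odd number of times and every zero is simple. Since the $\tau_j$ are distinct, the only possible coincidences have the form $\zeta_j=\tau_j=\zeta_{j+1}$.

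For a given $j$, the set of $\zeta\in\Lambda$ with this coincidence is closed. It is also open in $\Lambda$, because for nearby $\zeta$ the function $b_\zeta$ is strictly monotone near $\tau_j$. If it is nonempty, it is therefore all of $\Lambda$, and $b_\zeta'(\tau_j)$ has constant sign on $\Lambda$. A positive sign contradicts (c), applied to $x_j<x_{j+1}$. A negative sign contradicts weak convergence, by (b). Hence all inequalities in (13) are strict.

Now regard $t=(\zeta_1,\tau_1,\dots,\zeta_k)$ as a variable. It determines masses $m_j=\Phi(\tau_j)-\Phi(\tau_{j-1})$, where $\tau_0=-\infty$ and $\tau_k=\infty$, and hence a drift $b^t$. Define

$$\mathcal S=\{t_1<\dots<t_{2k-1}:\ b^t(t_i)=0\text{ for all }i\},$$

and let $W_k(\rho)$ be the set of corresponding mass vectors. It remains to prove that $\mathcal S$ is finite.

**Part 3: $\mathcal S$ is compact.** The equation $b^t(\zeta_j)=0$ implies

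$$M_j\,\Phi(\kappa\zeta_j)\le\Phi(\zeta_j). \tag{14}$$

Suppose that $\mathcal S$ is unbounded. By reflection, we may take a sequence in $\mathcal S$ along which $\zeta_1\to-\infty$ and every coordinate converges in $[-\infty,\infty]$. Let $j$ be the largest index with $\zeta_j\to-\infty$. By (14), $M_j\to0$. So $j<k$, the number $s=-\tau_j$ tends to infinity, and $\zeta_{j+1}$ is bounded below.

Some $l\le j$ has $m_l\ge\Phi(-s)/k$. By (14), $m_l\le e^{-(\theta+o(1))\zeta_l^2}$. Therefore, eventually,

$$\rho|\zeta_l|\le(1+o(1))\,s\sqrt{\rho(1+\rho)/2}<s,$$

so that $H(\tau_j,\zeta_l)\le1/2$. The equation $b^t(\tau_j)=0$ can be written as

$$\sum_{i\le j}m_i\big(1-H(\tau_j,\zeta_i)\big)=\sum_{i>j}m_iH(\tau_j,\zeta_i).$$

The left side is at least $\Phi(-s)/(2k)$. The right side is at most $\Phi((C-s)/\sigma)=o(\Phi(-s))$. This contradiction shows that $\mathcal S$ is bounded.

Let $t$ be a limit of points of $\mathcal S$. The drifts converge with all their derivatives, so by Rolle's theorem $b^t$ has at least $2k-1$ real zeros, counted with multiplicity. If two entries of $t$ coincided, the corresponding $f_\mu$ would have fewer than $2k-1$ sign changes, contrary to T1. Hence $t\in\mathcal S$.

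**Part 4: The points of $\mathcal S$ are isolated.** Let $t\in\mathcal S$. By T1, the $t_i$ are the only zeros of $b^t$, and they are simple. Since $\sigma<1$, $b^t$ is negative near $-\infty$. Thus $D_i=(-1)^{i+1}(b^t)'(t_i)>0$.

Put $D=\operatorname{diag}(D_i)$ and $\Sigma=\operatorname{diag}((-1)^i)$. The Jacobian of $t\mapsto(b^t(t_i))_i$ is $(A-D)\Sigma$, where

$$A_{i,2j-1}=m_jK(t_i,\zeta_j),\qquad A_{i,2j}=\phi(\tau_j)\int_{\zeta_j}^{\zeta_{j+1}}K(t_i,w)\,dw .$$

By T2 and multilinearity, all minors of $A$ are positive, and so are those of $D^{-1}A$. By T3, the kernel of the Jacobian has dimension at most one, and its nonzero vectors have nonzero first coordinate.

Suppose that $t$ is not isolated in $\mathcal S$. Then the kernel has dimension one, and some $2k-2$ of the equations define an analytic arc through $t$. The remaining equation has solutions on this arc that accumulate at $t$, so it holds along the arc. Thus $\mathcal S$ contains an arc through $t$ along which $t_1$ has nonzero derivative.

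It follows that $t_1$ attains no minimum on the set of non-isolated points of $\mathcal S$. That set is compact, so it is empty. Hence $\mathcal S$ is finite. ∎

### B.4 Theorem 3.4

Put $c_T(z,w)=\chi_T(z)\chi_T(w)c(z,w)$, and define

$$I_T(\mu)=\iint c_T\,d\mu\,d\mu,\qquad I(\mu)=\iint c\,d\mu\,d\mu.$$

On the laws satisfying (5), the function $e^{\theta z^2/2}$ is uniformly integrable. By (6), on this set $I_T\to I$ uniformly, $\mathcal E$ is continuous, and

$$I(\mu)-1=\sum_{k\ge1}\rho^k\Big(\int h_k\,d\mu\Big)^2\ge2\mathcal E(\mu). \tag{15}$$

For $\alpha\le1/2$, we have $\log(1-\alpha+\alpha c)\ge\alpha(c_T-1)-C_T\alpha^2$. Apply this in (1), integrate against $P$, and sum. The martingale part converges, since its increments are $O(\alpha_n)$. Hence, almost surely, for every integer $T$,

$$\int\log\frac{p^{(n)}}{p^{(0)}}\,dP\ge\sum_{i<n}\alpha_{i+1}\big(I_T(\mu_i)-1\big)-O(1). \tag{16}$$

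Every limit point $\mu$ lies in the compact set $\mathcal K$ of B.2, on which $\mathcal E$ is positive. It is also an image of $P$, and $c(z,z)\ge1/\sigma$. Therefore

$$I(\mu)-1\ge\lambda:=\max\Big\{2\min_{\mathcal K}\mathcal E,\ \ \sigma^{-1}\sum_xP(\{x\})^2-1\Big\}>0 .$$

Divide (16) by $\log n$, and let $n\to\infty$ and then $T\to\infty$. This proves the first assertion.

For the second, write $\bar P_c=P_c/P_c(\mathbb R)$. By Theorem 3.2, every subsequence has a further subsequence along which $P^{(n)}(J)\to0$, for some compact interval $J$ with $\bar P_c(J)>0$. Along it,

$$\mathrm{KL}(\bar P_c\,\|\,P^{(n)})\ge\bar P_c(J)\log\frac1{P^{(n)}(J)}-\log2\longrightarrow\infty .\qquad∎$$

### B.5 Corollary 3.5

Let $q=P_c(\mathbb R)$, and first consider one run in the original order. By (5) and (10), there is a deterministic $N$ such that every limit $F$ has at most $N$ level intervals that carry all but $q/(4B)$ of $P$. Take $N$ large enough for all $B$ runs.

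Fix $\varepsilon>0$. Shrinking these intervals to compact ones and using Helly's theorem gives the following. Almost surely, for all large $n$, some union $V$ of at most $N$ compact intervals satisfies

$$P_c(\mathbb R\setminus V)\le\frac q{2B},\qquad P^{(n)}(V)\le\varepsilon .$$

Reordering the data does not change the law of a run at time $n$. So, with probability tending to one, all $B$ runs have such a set. The intersection of these sets consists of at most $BN$ intervals. It has $P_c$-mass at least $q/2$ and $\bar P^{(n)}$-mass at most $\varepsilon$. This proves the claim with $\eta=q/(2BN)$.

Since $P_c$ has no atoms, every interval of $P_c$-mass at least $\eta$ contains one of finitely many fixed open intervals of positive $P$-mass. The portmanteau theorem now rules out weak consistency. ∎

### B.6 Proposition 3.6

Partition $\mathbb R$ into intervals $J_1,\dots,J_N$ of $P$-mass $1/N$. By (1),

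$$\frac{P^{(n+1)}(J_l)}{P^{(n)}(J_l)}=1-\alpha_{n+1}+\alpha_{n+1}\bar c_l,$$

where $\bar c_l$ is the $P^{(n)}$-average of $c(z_n(\cdot),z_n(X_{n+1}))$ over $J_l$.

The function $c_T\le c$ is Lipschitz in $\Phi(z)$, uniformly in $w$, with some constant $L_T$. Its $P^{(n)}$-average and its $P$-average over $J_l$ therefore differ by at most $L_TP^{(n)}(J_l)$. Arguing as for (16),

$$0\ge\frac1N\sum_l\log P^{(n)}(J_l)\ge\sum_{i<n}\alpha_{i+1}\Big(I_T(\mu_i)-1-\frac{L_T}N\Big)-O(1).$$

Since $N$ is arbitrary, $\liminf_nI_T(\mu_n)\le1$ for every integer $T$. By (15) and the uniform convergence $I_T\to I$, the common energy of the limit points is zero. Hence $\mu_n\to N(0,1)$.

Finally, $P(x)=\mu_n(-\infty,z_n(x)]$ and $P^{(n)}(x)=\Phi(z_n(x))$. Weak convergence to a continuous distribution function is uniform, which completes the proof. ∎

### B.7 Proposition 5.1

We use the notation of B.3. A stationary pair with $\zeta_1=\zeta_2$ satisfies $\Phi(\kappa\zeta_1)=\Phi(\zeta_1)$, so it is $(0,0)$. Its drift $b_0(z)=\Phi(z/\sigma)-\Phi(z)$ vanishes only at $0$, and $b_0'(0)>0$.

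Take any sequence of stationary pairs with $\zeta_1<\zeta_2$ and $m\to0$. The inequalities $(1-m)\Phi(\pm\kappa\zeta_1)\le\Phi(\pm\zeta_1)$ keep $\zeta_1$ bounded, and $b_\zeta(\zeta_1)=0$ then gives $\zeta_1\to0$. So $b_\zeta\to b_0$ uniformly, together with the first derivative. The second zero $\zeta_2$ must therefore tend to infinity.

Stationarity also gives $m\le\Phi(-\zeta_2)/\Phi(-\kappa\zeta_2)$. By Mills' ratio,

$$1+\frac{b_\zeta'(\zeta_2)}{\phi(\zeta_2)}=(1-m)\,c(\zeta_2,\zeta_1)+m\,c(\zeta_2,\zeta_2)\le o(1)+\frac{\Phi(-\zeta_2)\,\phi(\kappa\zeta_2)}{\sigma\,\Phi(-\kappa\zeta_2)\,\phi(\zeta_2)}\longrightarrow\frac\kappa\sigma=\frac1{1+\rho}.$$

Hence, for small $m$, every ordered stationary pair other than $(0,0)$ has $\zeta_2\ge1$ and $b_\zeta'(\zeta_2)<0$. The connected set $\Lambda$ either equals $\{(0,0)\}$ or avoids that point. Statement (c) of B.3 excludes the first case, and statement (b) gives the result in the second. ∎
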